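\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Useless Work in Relaxed Priority Scheduling:\\
Dijkstra's Algorithm on Arbitrary Graphs with Independent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parallel versions of Dijkstra's algorithm gain scalability by executing
tasks slightly out of priority order, and pay for it by relaxing some
nodes more than once. We bound this useless work on arbitrary graphs
whose edge weights are independent and not too likely to be close to
zero. The scheduler may be asynchronous and adversarial, and may know
all weights. It must keep rank error and delay at most $\rho$, and must
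not relax one node in two threads at once.

Consider an $n$-node graph of maximum degree $\Delta$ with independent
uniform weights in $(0,1]$, whose farthest node is $D$ edges from the
source. We show that the expected number of relaxations is at most
$n+O(\rho\Delta D)$. For constant degree the additive term cannot be
improved. Relaxing the $P$ best nodes per phase therefore takes at most
$n/P+O(\Delta D)$ expected phases, which is within a constant factor of
the best schedule on every graph of bounded degree. A more general
bound covers other distributions and graphs with a few nodes of large
degree. We also separate the two scheduling guarantees. Bounded delay
alone gives $O(\rho\Delta D+\sqrt{n\rho\Delta D})$ expected useless
work. Bounded rank error alone allows $\Omega(n)$ useless work on
instances for which our general bound is logarithmic.
\end{abstract}

\section{Introduction}

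Dijkstra's algorithm is the standard test case for priority
schedulers. Each node relaxation is a task, and its priority is the
tentative distance of the node. A single thread that follows the
priorities relaxes each of the $n$ nodes once. Scalable schedulers
follow them only approximately. Examples are the $k$-priority data
structures of Wimmer et al.~\cite{Wimmer13}, the $k$-LSM~\cite{kLSM},
the SprayList~\cite{Spray} and the MultiQueue~\cite{WS25}. A node may
then be relaxed before its distance is final, and such a relaxation is
\emph{useless}. Experiments often find very little useless
work~\cite{AKN19,Wimmer13}.

The known bounds explain this only in part. Wimmer et
al.~\cite{Wimmer13} bound the useless work of a single phase on
Erd\H{o}s--R\'enyi graphs, in terms of the tentative distances in that
phase and subject to a conjecture on the randomness that remains in
the graph. Alistarh, Koval and Nadiradze~\cite{AKN19} bound the total
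for a $k$-relaxed scheduler by $\mathrm{poly}(k)\,L/w_{\min}$, where
$L$ is the largest distance and $w_{\min}$ the smallest weight. One
light edge spoils this bound, and for uniform random weights
$1/w_{\min}$ is of the order of the number of edges. Dong et
al.~\cite{DGSZ21} analyze the rule that relaxes the $P$ best nodes per
phase. In their worst-case bounds $n/P$ is multiplied by a depth
parameter. For arbitrary graphs with random weights, $\Delta$-stepping
and its refinements have good average-case
bounds~\cite{Meyer02,MS03}, but these algorithms impose their own
order through buckets and global barriers.

In this work we show that the cost of relaxation is additive on every
graph, provided that the weights are independent and rarely very
small. We require that no task overtakes more than $\rho$ others (rank
error), that no task is overtaken more than $\rho$ times (delay), and
that relaxations of the same node do not overlap. Otherwise the
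execution is arbitrary, and it may be chosen after the weights are
drawn. Theorem~\ref{thm:main} gives the general bound. For uniform
weights, maximum degree $\Delta$ and largest hop distance $D$, it
bounds the expected useless work by $O(\rho\Delta D)$. On a
$\sqrt n\times\sqrt n$ grid, for instance, any $\rho=o(\sqrt n)$ leaves
$(1+o(1))n$ expected relaxations.

For bounded degree and uniform weights this gives priority scheduling
two guarantees familiar from the scheduling of fixed task
graphs~\cite{BL99,Brent74}. An ideal priority queue with $P$ threads
needs $n/P+O(D)$ expected phases. A small modification of the hybrid
$k$-priority data structure, run in lock-step with a suitable $k$,
wastes $O(\gamma n)$ relaxations and publishes its local buffers
$O(PD/\gamma)$ times in expectation, for any $\gamma$ with
$PD/n\le\gamma\le1$. In the weaker scheduler model of~\cite{AKN19} we
obtain $O(k^3D)$ expected useless work on the same inputs. We count
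relaxations, phases and publications, and do not model memory
contention.

The proof builds on several earlier ideas. Cutting the distance axis
into intervals and counting light paths is due to Meyer and
Sanders~\cite{MS03}, and such intervals were applied to relaxed
schedulers in~\cite{AKN19}. Our deadlines imitate
$\Delta^*$-stepping~\cite{DGSZ21}, which opens the next interval
without finishing the current one. Williams and Sanders~\cite{WS25}
charge useless work to delays in branch-and-bound search, and
Meyer~\cite{Meyer02} pays separately for nodes of large degree. Two
steps are new. The first is a deterministic inequality that bounds the
useless work of all executions at once by a quantity that depends only
on the weights. It removes the need for an assumption such as the
conjecture of~\cite{Wimmer13}. The second is an estimate of this
quantity that loses neither a logarithmic factor nor a constant
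fraction of $n$.

\section{The model}

The input is a directed or undirected graph $G=(V,E)$ with
$V=\{1,\dots,n\}$, $n\ge2$, a source $s$, and weights
$w(e)\in(0,\infty]$. An edge of infinite weight counts as absent. We
write $d(v)$ for the distance of $v$ from $s$, and $L$ for the largest
finite distance. Degrees count both incoming and outgoing edges.

\subsection{Task model}

Each node $v$ has a label $\delta(v)$. Initially $\delta(s)=0$, all
other labels are infinite, and there is one task $(0,s)$. A task
$(y,v)$ may \emph{start} at most once, at a moment when $\delta(v)=y$
and no other task of $v$ is running. It then \emph{offers} the value
$y+w(v,u)$ to each out-neighbor $u$, and \emph{finishes}. An offer is
an atomic step. If its value $y'$ is below $\delta(u)$, it sets
$\delta(u)=y'$ and \emph{creates} the task $(y',u)$. The steps of
different tasks may be interleaved in any way.

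A task $(y,v)$ is \emph{pending} from its creation until it finishes
or $\delta(v)$ drops below $y$. An execution ends when no task is
pending or running. The task $(d(v),v)$ is the \emph{final} task of
$v$, and $v$ is \emph{done} once this task has finished. The
\emph{useless work} $U$ is the number of started tasks that are not
final, so there are at most $n+U$ relaxations in total.

An execution is \emph{sequential} if only one task runs at a time. It
is in \emph{lock-step} if it consists of phases in which up to $P$
tasks first start, then make their offers, and then finish. Following
\cite{Wimmer13}, we call the $P$ threads \emph{places}.

\subsection{$\rho$-relaxation}

Tasks are compared lexicographically, so ties between labels are
broken by node number. Smaller tasks are more urgent. For an integer
$\rho\ge1$ we use worst-case forms of the two quality measures
of~\cite{WS25}.
\begin{itemize}
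\item An execution has \emph{rank error} at most $\rho$ if, whenever a
  task starts, at most $\rho$ smaller tasks are pending.
\item It has \emph{delay} at most $\rho$ if, while a task is pending,
  at most $\rho$ larger tasks start.
\end{itemize}
We call an execution \emph{$\rho$-relaxed} if it has both
properties. The first alone corresponds to the structural relaxation
of~\cite{Wimmer13}.

\section{Data structures}
\label{sec:ds}

In this section we determine $\rho$ for three lock-step
schedulers. Tasks with outdated labels are discarded without being
started.

\subsection{Ideal priority queue}

Each phase starts the $P$ smallest pending tasks, or all of them if
there are fewer. A task can only be overtaken by tasks of its own
phase, so the execution is $P$-relaxed.

\subsection{Centralized $k$-priority data structure}

At the beginning of a phase the places choose in turn. Each starts the
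smallest pending task that it sees and that has not been taken. In the
centralized structure of~\cite{Wimmer13}, a task may stay invisible
until $k$ more tasks have been pushed. We make one change: starting a
task counts towards $k$, just as pushing one does.
Theorem~\ref{thm:lower}(c) shows that a guarantee stated in pushes
alone is too weak for our purpose.

At most $k$ tasks are invisible at a time, each for at most $k$
starts. A visible task is overtaken only in the phase in which it is
taken. The execution is therefore $(k+P)$-relaxed.

\subsection{Hybrid $k$-priority data structure}

The places choose as before, but a new task is private to the place
that created it. A place sees all public tasks and its own private
tasks, and it may see others by spying. It \emph{publishes} its private
tasks after every $k$ of its own operations, where we again count both
pushes and starts.

At most $Pk$ tasks are private at a time. A place starts a task in
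every phase in which one of its private tasks is left waiting, so
after $k$ phases such a task is public or no longer pending. The
execution is therefore $P(k+1)$-relaxed.

\section{Theoretical analysis}

In this section we bound the useless work of all $\rho$-relaxed
executions simultaneously. The bound thus also covers those runs of a
randomized queue in which rank error and delay stay at most $\rho$. We
make no claim about how likely this is for a particular queue.

\subsection{Formal model}
\label{sec:formal}

The graph and the source are arbitrary, and the weights are
independent. We fix a set $X\subseteq V$ of exceptional nodes, which
may be empty, and a number $\lambda>0$. We assume that the edges $e$ of
$G-X$ have numbers $\varphi_e\ge0$ such that
\begin{equation}
\label{eq:model}
  \Pr[w(e)\le x]\le\varphi_e\,x\quad\text{for all }x\ge0,
  \qquad
  \sum_{e\in E(G-X),\ e\ni v}\varphi_e\le\lambda
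  \quad\text{for all }v\notin X .
\end{equation}
Edges with an endpoint in $X$ may have any distribution on
$(0,\infty]$. Our bounds are stated in terms of
\begin{equation*}
  \Lambda=\lambda\,\E[L]+(|X|+1)\log_2 n .
\end{equation*}

A weight with density at most $\varphi$ has $\varphi_e=\varphi$. This
covers arbitrary weights perturbed by independent noise. A uniform
weight in $\{1,\dots,C\}$ has $\varphi_e=1/C$, and a constant weight
$w$ has $\varphi_e=1/w$. The Erd\H{o}s--R\'enyi model
of~\cite{Wimmer13} is the complete graph with $\varphi_e=p$.

\subsection{Useless work}

Our main result is the following theorem, which is proved in
Section~\ref{sec:proofs}. Hidden constants are absolute unless we say
otherwise.

\begin{theorem}
\label{thm:main}
Let the weights be independent and satisfy~\eqref{eq:model}. Let
$U_\rho$ be the largest useless work of any $\rho$-relaxed execution
for the drawn weights. Then
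\begin{equation*}
  \E[U_\rho]=O(\rho\Lambda).
\end{equation*}
\end{theorem}

\begin{remark}
\label{rem:uniform}
Let the weights be independent and uniform in $(0,1]$, let all nodes
be reachable, and let $D$ be the largest hop distance from $s$. Then
$L\le D$. If the maximum degree is $\Delta$, take $X=\emptyset$ and
$\lambda=\Delta$. Since $n\le(\Delta+1)^D$, this gives
$\Lambda\le2\Delta D$. For a graph with $m$ edges and arbitrary
degrees, take $\lambda=\sqrt{m\log_2(n)/D}$ and let $X$ consist of the
at most $2m/\lambda$ nodes of degree above $\lambda$. This gives
$\Lambda=O(\sqrt{mD\log n})$.
\end{remark}

\subsection{Proofs and lemmata}
\label{sec:proofs}

We cut the order in which Dijkstra's algorithm settles the nodes into
slabs, and the execution into one round per slab. A useless task close
to the current slab is witnessed by a light path. Tasks far beyond the
current slab are limited by the delay, and because of the rank error
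they can be charged to slabs with few nodes. Finally we count the light
paths while running the \emph{sequential} algorithm, for which the
unexplored edges really are independent of the past.

\subsubsection{Fixed weights}

Fix the weights and a shortest path tree, and let $p(v)$ be the parent
of $v$. Only reachable nodes are considered. Let
$\theta_0=(0,0)\le\theta_1\le\dots\le\theta_N$ be pairs, called
\emph{thresholds}, and let $x_i$ be the first component of
$\theta_i$. \emph{Slab} $i$ consists of the nodes with
$\theta_{i-1}<(d(v),v)\le\theta_i$, and $\sigma(v)$ is the slab of
$v$. The \emph{deadline} of a node is defined by
\begin{equation*}
  r(s)=\sigma(s),\qquad r(v)=\max\{\sigma(v),\,r(p(v))+1\}.
\end{equation*}
We require that every node lies in a slab and has $r(v)<N$.

For $1\le i<N$ define
\begin{equation*}
  A_i=\{v:\sigma(v)\le i+1,\ r(v)\ge i\},\qquad
  Y_i=\{v\ne s:\sigma(v)\le i+1,\ r(p(v))\ge i\}.
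\end{equation*}
A path $\pi$ with first node $u$ is \emph{$i$-light} if it is simple,
has at least one edge, has all its nodes in $A_i$, and satisfies
$d(u)+w(\pi)\le x_{i+1}$. Let $Q_i$ be the number of $i$-light paths,
and let $Q=\sum_iQ_i$. The tree edge into a node of $Y_i$ is
$i$-light, so
\begin{equation}
\label{eq:Y}
  |Y_i|\le Q_i .
\end{equation}
None of these quantities depends on the execution.

Now take any execution. \emph{Round} $i$ begins when all nodes with
deadline below $i$ are done, and ends when all nodes with deadline at
most $i$ are done. Rounds may be empty, and no task starts after round
$N-1$. A node has its final label once its parent is done. Hence:
\begin{equation}
\label{eq:ready}
  \text{if $\sigma(v)\le i+1$ and $v\notin Y_i$, the final task of $v$
  is created before round $i$ begins.}
\end{equation}
A task started in round $i$ is \emph{early} if it exceeds
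$\theta_i$. It is \emph{far} if it exceeds $\theta_{i+1}$, and
\emph{near} otherwise. Every far task is early.

\begin{lemma}
\label{lem:near}
In any execution, at most $3Q_i$ useless near tasks start in round $i$.
\end{lemma}

\begin{proof}
Let $\tau$ be such a task. Go from $\tau$ to the task that created it,
and repeat, stopping at the first task $\tau_0$ that was created before
the round began. Possibly $\tau_0=\tau$. The nodes of these tasks form
a path $\pi$. It is simple, because weights are positive and labels
never increase.

Let $(y,v)$ be one of these tasks. We have
$(d(v),v)\le(y,v)\le\tau\le\theta_{i+1}$, so $\sigma(v)\le i+1$. During
round $i$ the task either starts or creates another task. Neither is
possible once $v$ is done, since then its final task has been started
and has made all its offers. Hence $r(v)\ge i$, and $\pi$ lies in
$A_i$.

Write $\tau_0=(y_0,u)$. When the round begins, $\tau_0$ is either
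running, or has not yet started and satisfies $y_0=\delta(u)$. So there
are at most two candidates for $\tau_0$ at each node, and $\tau$ is
determined by $\tau_0$ and $\pi$. If $\pi$ has an edge, it is
$i$-light, because $d(u)+w(\pi)\le y_0+w(\pi)\le x_{i+1}$. This
accounts for at most $2Q_i$ tasks. Otherwise $\tau=\tau_0$, and
$\delta(u)=y_0>d(u)$ when the round begins. Then $u\in Y_i$
by~\eqref{eq:ready}, and $u$ determines $\tau$. By~\eqref{eq:Y} this
accounts for at most $Q_i$ tasks.
\end{proof}

\begin{lemma}
\label{lem:early}
If the delay is at most $\rho$, at most $\rho$ early tasks start in
each round.
\end{lemma}

\begin{proof}
Let round $i$ be nonempty, and let $v$ be the node whose completion
ends it. Then $r(v)=i$, so $v=s$ or $r(p(v))<i$. The final task of $v$
is thus pending throughout the round. It is at most $\theta_i$, since
$\sigma(v)\le i$, and so every early task overtakes it.
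\end{proof}

We will use about $n/\rho$ slabs, so Lemma~\ref{lem:early} alone allows
$\Omega(n)$ far tasks. The next lemma shows that only slabs with few
nodes have to be paid for. Call a slab \emph{thin} if it has fewer than
$3\rho$ nodes, and let $t$ be the number of thin slabs. The parameter
$c$ is zero except in Section~\ref{sec:weak}.

\begin{lemma}
\label{lem:far}
Suppose that the rank error is at most $\rho$ and that, for some
$c\ge0$, at most $\rho+cQ_i$ early tasks start in each round $i$. Then
\begin{equation*}
  U\le2\rho t+(2c+4)\,Q .
\end{equation*}
\end{lemma}

\begin{proof}
Call a round \emph{bad} if a far task starts in it. Let $b$ be the
number of bad rounds, and let $z$ be the number of early tasks started
in bad rounds. Then $z\le\rho b+cQ$.

Suppose that round $i$ is bad and slab $i+1$ is not thin. Consider the
moment at which a far task starts in round $i$. By~\eqref{eq:Y}
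and~\eqref{eq:ready}, at least $3\rho-Q_i$ final tasks of slab $i+1$
have been created. All are smaller than the far task, so at most $\rho$
of them are pending, and at least $2\rho-Q_i$ have finished. Each
finished one exceeds $\theta_i$ and was started in a round $i'\le i$,
so it was early. If $i'<i$ it was even far. In either case round $i'$
is bad, and the task is counted in $z$.

There are at least $b-t$ such rounds $i$, and they give disjoint sets
of tasks. Therefore
\begin{equation*}
  2\rho(b-t)-Q\le z\le\rho b+cQ .
\end{equation*}
It follows that $\rho b\le2\rho t+(c+1)Q$, and hence
$z\le2\rho t+(2c+1)Q$. Every far task is counted in $z$, and
Lemma~\ref{lem:near} adds at most $3Q$ useless near tasks.
\end{proof}

\subsubsection{Choosing the thresholds}

Let $v_1=s,v_2,\dots$ be the reachable nodes in the order of their
final tasks. This is the order in which Dijkstra's algorithm settles
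them. Split the sequence into \emph{stages}: each node of $X$ is a
stage by itself, and each maximal run of other nodes is a stage. There
are at most $2|X|+1$ stages.

Fix an integer $S\ge1$ and a number $0<\varepsilon\le1/8$, and put
$h=\varepsilon/\lambda$. Let $J$ be the largest $j$ such that $G-X$
contains a simple path with $j$ edges and weight at most $(j+1)h$, or
$0$ if there is none. We obtain $\theta_1,\dots,\theta_N$ by sorting the
following pairs, keeping repetitions:
\begin{enumerate}
\item the final tasks of $v_S,v_{2S},v_{3S},\dots$;
\item the pairs $(jh,n)$ for all integers $j\ge1$ with $jh<L$;
\item $J+2$ copies of the final task of the last node of each stage.
\end{enumerate}
Every slab then has at most $S$ nodes, and $x_i-x_{i-1}\le h$. The
number $N'$ of thresholds of the second and third kinds satisfies
\begin{equation}
\label{eq:Nprime}
  N'\le L/h+(2|X|+1)(J+2).
\end{equation}

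The \emph{anchor} of $v$ is its nearest ancestor $a$, possibly $v$
itself, with $r(a)=\sigma(a)$. If the tree path from $a$ to $v$ has $j$
edges, then $r(v)=\sigma(a)+j$.

\begin{lemma}
\label{lem:stage}
Every node lies in the same stage as its anchor and has deadline below
$N$. Every set $A_i$ lies within one stage.
\end{lemma}

\begin{proof}
We show by induction over the stages that a stage whose last node is in
slab $i_0$ contains the anchors of its nodes, and that its deadlines are
at most $i_0+J$. At least $J+1$ empty slabs follow slab $i_0$, so nodes
of later stages have $\sigma\ge i_0+J+2$.

If the parent of a node $u$ lies in an earlier stage, the induction
hypothesis gives $r(p(u))+1<\sigma(u)$, and so $r(u)=\sigma(u)$. The
anchor $a$ of a node $v$ therefore lies in the stage of $v$. Let the
tree path from $a$ to $v$ have $j$ edges. Since
$\sigma(v)\le r(v)=\sigma(a)+j$, its weight is at most
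$x_{\sigma(v)}-x_{\sigma(a)-1}\le(j+1)h$. If $j\ge1$, the stage has
more than one node and avoids $X$. Thus $j\le J$ and $r(v)\le i_0+J$,
which completes the induction.

We have $i_0+J<N$ because of the empty slabs. If $A_i$ meets the stage,
then $i+1\le i_0+J+1$, so $A_i$ meets no later stage.
\end{proof}

\subsubsection{Random weights}

From now on the weights are random. For distinct edges
$e_1,\dots,e_j$ of $G-X$ and $g\ge0$ we have
\begin{equation}
\label{eq:path}
  \Pr[w(e_1)+\dots+w(e_j)\le g]\le
  \varphi_{e_1}\cdots\varphi_{e_j}\,\frac{g^j}{j!}.
\end{equation}
Indeed, if $Z$ is the sum of the first $j-1$ weights, the left side is
at most $\varphi_{e_j}\E[(g-Z)^+]=\varphi_{e_j}\int_0^g\Pr[Z\le x]\,dx$,
and induction applies. By~\eqref{eq:model}, the products
$\varphi_{e_1}\cdots\varphi_{e_j}$ sum to at most $\lambda^j$ over all
simple $j$-edge paths of $G-X$ that start at a given node. This holds
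even if edge directions are ignored.

\begin{lemma}
\label{lem:N}
$\E[N']=O\bigl(\lambda\,\E[L]/\varepsilon+(|X|+1)\log n\bigr)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:path}, for $j\ge1$ we have
$\Pr[J=j]\le n\,(\varepsilon(j+1))^j/j!\le n\,\varepsilon^je^{j+1}\le
en\,2^{-j}$. Hence $\E[J]=O(\log n)$, and the claim follows
from~\eqref{eq:Nprime}.
\end{proof}

Let $\mathcal F_\ell$ be the information given by
$v_1,\dots,v_{\ell-1}$ and the weights of all edges incident to
them. Call the other nodes \emph{remaining}, and let $\delta_\ell(u)$ be
the label of a remaining node $u$ in Dijkstra's algorithm at this
point. These labels, the node $v_\ell$ (or the fact that it does not
exist) and $d(v_\ell)$ are determined by $\mathcal F_\ell$. Given
$\mathcal F_\ell$, the edges between remaining nodes are independent and
have their original distributions.

The widths of the slabs after $v_\ell$ depend on these unexplored
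edges. We therefore replace them by an upper bound that is determined
by $\mathcal F_\ell$. For an integer $q\ge1$, let $g_q(\ell)$ be the
largest $g\in[0,qh]$ such that at most $qS$ remaining nodes $u$ have
$\delta_\ell(u)<d(v_\ell)+g$. All sums over $\ell$ below range over the
reachable nodes $v_\ell\notin X$.

\begin{lemma}
\label{lem:window}
$\displaystyle\E\Bigl[\sum_\ell g_q(\ell)\Bigr]\le
qS\,e^{\varepsilon q}\bigl(\E[L]+(|X|+1)\,qh\bigr)$.
\end{lemma}

\begin{proof}
Say that $\ell$ \emph{covers} a real number $x$ if $v_\ell\notin X$ and
$d(v_\ell)<x\le d(v_\ell)+g_q(\ell)$. The sum in the lemma is the
integral over $x$ of the number of indices that cover $x$. Fix $x$, and
call $\ell$ a \emph{leader} if it is the first index of its stage that
covers $x$. Whether $\ell$ is a leader is determined by
$\mathcal F_\ell$.

Let $\ell$ be a leader, and let $\ell'\ge\ell$ be an index of the same
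stage that covers $x$. Let $u$ be the first node on the tree path to
$v_{\ell'}$ that is not among $v_1,\dots,v_{\ell-1}$. Then
$\delta_\ell(u)=d(u)<x$, so $u$ belongs to a set of at most $qS$ nodes
determined by $\mathcal F_\ell$. The tree path from $u$ to $v_{\ell'}$
stays within the stage. It therefore uses only remaining nodes outside
$X$, and its weight is at most $x-d(v_\ell)\le qh$. By~\eqref{eq:path},
the conditional expectation of the number of such paths, and hence of
such indices $\ell'$, is at most
$qS\sum_{j\ge0}(\lambda qh)^j/j!=qS\,e^{\varepsilon q}$.

So the expected number of indices that cover $x$ is at most
$qS\,e^{\varepsilon q}$ times the expected number of leaders. A stage
whose distances range from $\alpha$ to $\beta$ can have a leader only
if $x\in(\alpha,\beta+qh]$. At most $|X|+1$ stages avoid $X$, and their
lengths $\beta-\alpha$ sum to at most $L$. Integrating over $x$ proves
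the lemma.
\end{proof}

\begin{lemma}
\label{lem:Q}
$\E[Q]=O(S\Lambda)$ and $\E[Q]=O(\varepsilon n)$.
\end{lemma}

\begin{proof}
Let $\pi$ be an $i$-light path. Let $u$ be the node of $\pi$ that comes
first in the order $v_1,v_2,\dots$, and let $v_\ell$ be the anchor of
$u$. Let the tree path from $v_\ell$ to $u$ have $j$ edges, and put
$q=j+2$. We associate three \emph{legs} with $\pi$: this tree path, the
part of $\pi$ before $u$, and the part of $\pi$ after $u$. At least one
of the last two has an edge.

Proper ancestors of $u$ precede $u$ in the order, so they are not on
$\pi$. The legs are therefore edge-disjoint. None of their nodes
precedes $v_\ell$. By Lemma~\ref{lem:stage} they lie in one stage, which
has at least two nodes and hence avoids $X$.

Since $u\in A_i$, we have $\sigma(v_\ell)\le i+1$ and
$i\le r(u)=\sigma(v_\ell)+j$. Given the legs, there are thus at most
$q$ possible values of $i$. Moreover, there are at most $q$ slabs from
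$\sigma(v_\ell)$ to $i+1$. Put $g=x_{i+1}-d(v_\ell)$. Then
$0\le g\le qh$. Every remaining node with $\delta_\ell<x_{i+1}$ lies in
one of these slabs, so there are at most $qS$ such nodes. Hence
$g\le g_q(\ell)$. Each leg has weight at most $g$. For the first leg
this holds because $d(u)\le x_{i+1}$. For the others it holds because
$\pi$ is $i$-light and its first node has distance at least
$d(v_\ell)$.

Now fix $\ell$ and $j$, condition on $\mathcal F_\ell$, and write
$\mu=\lambda g_q(\ell)\le\varepsilon q$. We count all triples of
edge-disjoint simple paths on remaining nodes outside $X$, with
directions ignored, that have the following form. The first path starts
at $v_\ell$ and has $j$ edges. The other two start at its end and have
$j'$ and $j''$ edges, where $j'+j''\ge1$. Each has weight at most
$g_q(\ell)$. By independence and~\eqref{eq:path}, the expected number of
triples is at most
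\begin{equation*}
  \frac{\mu^j}{j!}\sum_{j'+j''\ge1}\frac{\mu^{j'+j''}}{j'!\,j''!}
  =\frac{\mu^j}{j!}\,(e^{2\mu}-1)
  \le\frac{(\varepsilon q)^j}{j!}\cdot2\mu\,e^{2\varepsilon q}
  \le2\mu\,\varepsilon^je^{(1+2\varepsilon)q}.
\end{equation*}
A triple determines $\pi$ and leaves at most $q$ choices of $i$. So,
with $q=j+2$ in each term,
\begin{equation}
\label{eq:Q}
  \E[Q]\le\sum_{j\ge0}2q\,\varepsilon^je^{(1+2\varepsilon)q}\;
  \lambda\,\E\Bigl[\sum_\ell g_q(\ell)\Bigr].
\end{equation}
By Lemma~\ref{lem:window}, the factor
$\lambda\,\E[\sum_\ell g_q(\ell)]$ is at most
$q^2e^{\varepsilon q}S\Lambda$. It is also at most $q\varepsilon n$,
because $g_q(\ell)\le qh$. Since
$\varepsilon e^{1+3\varepsilon}\le e^{11/8}/8<1/2$, term $j$
of~\eqref{eq:Q} is $O(q^32^{-j})\min\{S\Lambda,\varepsilon n\}$. Summing
over $j$ gives both bounds.
\end{proof}

\begin{proof}[\bf Proof (Theorem~\ref{thm:main})]
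Take $S=3\rho$ and $\varepsilon=1/8$. A slab has exactly $3\rho$ nodes
unless one of its two thresholds is of the second or third kind, so
$t\le2N'$. By Lemmas~\ref{lem:early} and~\ref{lem:far}, every
$\rho$-relaxed execution satisfies $U\le4\rho N'+4Q$. The right side
depends only on the weights, so it bounds $U_\rho$. By
Lemmas~\ref{lem:N} and~\ref{lem:Q} its expectation is $O(\rho\Lambda)$.
\end{proof}

\subsection{Ideal and $k$-priority data structures}

We now apply the theorem to the schedulers of Section~\ref{sec:ds}. A
lock-step scheduler is \emph{greedy} if every phase starts either $P$
tasks or all pending tasks.

\begin{corollary}
\label{cor:phases}
Under the assumptions of Theorem~\ref{thm:main}, a greedy
$\rho$-relaxed scheduler takes at most $n/P+O((1+\rho/P)\Lambda)$
expected phases. For the ideal priority queue this is $n/P+O(\Lambda)$.
\end{corollary}

\begin{proof}
At most $(n+U)/P$ phases start $P$ tasks. Every other phase starts all
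pending tasks, so after $j$ such phases all nodes of depth less than
$j$ in the shortest path tree are done. To bound the depth, take
$S=n+1$ and $\varepsilon=1/8$, so that $N=N'$. Deadlines increase along
tree edges and lie between $1$ and $N-1$. There are hence at most $N'$
such phases, and Lemma~\ref{lem:N} applies.
\end{proof}

In the setting of Remark~\ref{rem:uniform}, every lock-step schedule
needs at least $\max\{n/P,D\}$ phases, even if it is chosen with
knowledge of all distances. On every graph of bounded degree with
uniform weights, and for every $P$, the ideal priority queue is thus
within a constant factor of optimal in expectation. The factor tends to
$1$ when $PD=o(n)$.

\begin{corollary}
\label{cor:hybrid}
Consider the setting of Remark~\ref{rem:uniform} with bounded degree,
and let $PD/n\le\gamma\le1$. With $k=\lceil\gamma n/(PD)\rceil$, the
hybrid data structure of Section~\ref{sec:ds} has expected useless work
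$O(\gamma n)$ and makes $O(PD/\gamma)$ publications in expectation. The
constants depend on the degree bound.
\end{corollary}

\begin{proof}
We have $\rho=P(k+1)\le3\gamma n/D$ and $\Lambda=O(D)$. Each started
task makes at most $\Delta$ pushes, so there are at most
$(\Delta+1)(n+U)/k$ publications.
\end{proof}

For fixed $\gamma$, this has the same form as the $O(PD)$ bound on the
number of steals in a work-stealing computation of depth
$D$~\cite{BL99}. It does not include the cost of spying or of reading
published tasks.

\section{Weakening the requirements}
\label{sec:weak}

We consider two weaker guarantees. The first is bounded delay with
arbitrary rank error. The second is the model of Alistarh, Koval and
Nadiradze~\cite{AKN19}, which we call \emph{$k$-fair}. There the
execution is sequential, every step runs one of the $k$ smallest pending
tasks, and a task is run within $k$ steps of becoming the smallest.

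\begin{theorem}
\label{thm:weak}
Let the weights be independent and satisfy~\eqref{eq:model}. The
expectation of the largest useless work is
\begin{enumerate}
\item[(a)] $O(\rho\Lambda+\sqrt{n\rho\Lambda})$ over all executions with
  delay at most $\rho$;
\item[(b)] $O(k^3\Lambda)$ over all $k$-fair executions.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemmas~\ref{lem:near} and~\ref{lem:early} give $U\le\rho N+3Q$. Take
$S=n+1$, so that $N=N'$. By Lemmas~\ref{lem:N} and~\ref{lem:Q} the
expectation is $O(\rho\Lambda/\varepsilon+\varepsilon n)$. Choose
$\varepsilon=\min\{1/8,\sqrt{\rho\Lambda/n}\}$.

(b) Between the steps of a sequential execution, the smallest pending
task is final. Otherwise the first node on its tree path that is not
done would have a smaller pending task. Consider the first early start
in round $i$. By~\eqref{eq:ready}, each node with $\sigma\le i$ that is
not done lies in $Y_i$ or has a pending task smaller than the early
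one. So there are at most $k+Q_i$ such nodes. While the round lasts, the
smallest pending task is at most $\theta_i$, as in the proof of
Lemma~\ref{lem:early}. Every $k$ steps therefore complete one of these
nodes, and the round has at most $k^2+kQ_i$ early tasks. Apply
Lemma~\ref{lem:far} with $\rho=k^2$ and $c=k$, taking $S=3k^2$ and
$\varepsilon=1/8$. This gives $U\le4k^2N'+(2k+4)Q$, whose expectation is
$O(k^3\Lambda)$.
\end{proof}

The last theorem shows that Theorems~\ref{thm:main}
and~\ref{thm:weak}(a) cannot be improved in general, and that some bound
on the delay is needed. Wimmer et al.~\cite{Wimmer13} observe that
structural relaxation suffices for their bound on a single phase. By
part~(c), it does not make the total useless work small.

\begin{theorem}
\label{thm:lower}
There are directed graphs of degree at most $4$, with independent
weights satisfying~\eqref{eq:model} for $X=\emptyset$ and $\lambda=4$,
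that have the following properties.
\begin{enumerate}
\item[(a)] For integers $P\ge4$ and $H\ge\log_2P$: the weights are
  uniform in $(0,1]$, both $D$ and $\Lambda$ are $O(H)$, and the ideal
  priority queue has expected useless work $\Omega(PH)$.
\item[(b)] For integers $H\ge1$ and $1\le\rho\le2^H/H$:
  $n=\Theta(2^H)$, $\Lambda=\Theta(H)$, and some scheduler with delay at
  most $\rho$ has expected useless work $\Omega(\sqrt{n\rho\Lambda})$.
\item[(c)] For an integer $H\ge1$: $n=\Theta(2^H)$,
  $\Lambda=\Theta(H)$, and some sequential execution has useless work at
  least $n/5$, although it never overtakes any task other than the most
  recently created one.
\end{enumerate}
\end{theorem}

\begin{proof}
All trees below are complete binary trees directed away from the
root. To attach a \emph{triangle} to a node $u$, add two nodes $a,b$ and
the edges $(u,a)$, $(u,b)$ and $(a,b)$. Every weight will be uniform in
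$(0,1]$ or a constant of at least $1$, so we may take $\varphi_e=1$.

(a) Let $K$ be the largest power of two that is at most $P/4$. Take a
tree with root $s$ and $K$ leaves. Continue each leaf by a path of $H$
new nodes, and attach a triangle to each new node. As long as all
pending tasks are started in every phase, each path and its triangles
have at most four pending tasks at the beginning of a phase. So the
ideal queue does start all pending tasks in every phase. In each
triangle, $b$ is then first started with the label offered by $u$. This
is useless if $w(u,a)+w(a,b)<w(u,b)$, which has probability $1/6$. The
expected useless work is at least $KH/6\ge PH/48$.

(b) Put $K=2^H$, $M=\lceil\sqrt{\rho K/H}\rceil$ and $g=\rho/M\le1$. Take
a tree with root $s$, $K$ leaves and unit weights, and form
$\lfloor K/M\rfloor$ disjoint groups of $M$ leaves. To each leaf $u$ of
group $j=0,1,\dots$ attach a triangle with $w(u,a)=1+2gj$,
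$w(u,b)=1+2gj+g$ and uniform $w(a,b)$. Different groups have disjoint
ranges of labels, and $L\le H+1+2gK/M\le3H+1$.

Run the tasks sequentially in exact order, with one exception. Let $Z$
be the number of triangles of a group with $w(a,b)<g$. Just before the
first node $a$ of the group, run the nodes $b$ of $\min\{\rho,Z\}$ of
these triangles. These tasks are useless and overtake only tasks of the
same group, so the delay is at most $\rho$. The variable $Z$ is binomial
with mean $\rho$. Hence
$\E[\min\{\rho,Z\}]=\rho-\frac12\E|Z-\rho|\ge\rho-\frac12\sqrt\rho\ge\rho/2$.
The expected useless work is at least
$\rho K/(4M)\ge\frac18\sqrt{\rho KH}$.

(c) Take two trees with $2^H$ leaves each and unit weights, the first
rooted at $s$. Join the $j$-th leaves of both trees to a new sink, with
weight $H+3$ from the first tree and weight $1$ from the second. Add a
unit edge from the highest-numbered leaf of the first tree to the root
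of the second. Then $n<5\cdot2^H$, and every sink has distance $2H+2$.
Run the first tree in exact order, making the offer to the second root
last. Next run all sinks in order, with label $2H+3$. They create no
tasks and overtake only the second root. Then continue in exact
order. The $2^H$ tasks with label $2H+3$ are useless.
\end{proof}

\section{Conclusion}

For independent weights satisfying~\eqref{eq:model}, a scheduler with
rank error and delay at most $\rho$ adds $O(\rho\Lambda)$ expected
relaxations to Dijkstra's algorithm, on any graph. For bounded degree
and uniform weights, $\Lambda$ is at most a constant times the largest
hop distance. Relaxation is then nearly free as long as $\rho$ is small
compared with the available parallelism $n/D$. Of the two guarantees,
bounded delay is the one that secures work efficiency. Bounded rank
error in addition removes the term $\sqrt{n\rho\Lambda}$. A structurally
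relaxed queue should therefore also limit how long a task can be passed
over.

Several questions remain. For graphs with heavy-tailed degrees our bound
can be polynomial in $n$ even when $D$ is logarithmic, and we do not
know the right parameter there. We do not know whether the exponent of
$k$ in Theorem~\ref{thm:weak}(b) can be lowered. Finally, natural edge
weights differ from synthetic ones~\cite{DMV26}, and an extension to
dependent weights, such as Euclidean lengths, would bring the analysis
closer to road networks.

\end{document}
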